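# Sensorless position estimation of saturated PMSMs without mechanical side effect: exact after one period for constant loads, to any order for smooth loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injecting a voltage of high pulsation $\Omega$ reveals the rotor position of a Permanent-Magnet Synchronous Motor (PMSM) at low velocity, but disturbs the motor. Second-order averaging bounds the effect on the mechanical and controller variables by $O(\Omega^{-2})$. This paper removes that effect while keeping a current ripple of order $\Omega^{-1}$, for any smooth control law and any smooth energy function with positive definite Hessian. We assume a known motor model, a nonzero torque gradient on a compact operating set, a large $\Omega$, and an initial angle known within a tolerance independent of $\Omega$.

Without noise and under an unknown constant load, the position estimate is exact after one period. From then on, the mechanical and controller variables coincide with those of a solution without injection, whose initial state is shifted by $O(\Omega^{-3})$. No saliency is needed. If the load has $m\ge2$ bounded derivatives, the deviation from that solution is $O(\Omega^{-m-1})$, and this order is attained. Under a saliency condition it is $O(\Omega^{-m-3})$ for every $m\ge0$. These bounds hold on bounded time intervals, and for all times under exponential stability.

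## I. Introduction

At low velocity, the currents of a PMSM carry little information about the rotor position. The usual remedy is to add a fast oscillation to the voltage and to read the position in the resulting current ripple [1], [2]. This oscillation also produces a torque ripple, and so alters the motion being controlled.

Jebai, Malrait, Martin and Rouchon [3] quantified both effects for a general control law and a general saturation model. They add a voltage $wf(\Omega t)$, with $f$ periodic and of zero mean. Written in the stator frame, their result [3, (22)–(26)] is

$$\psi=\bar\psi+\frac{w}{\Omega}F(\Omega t)+O(\Omega^{-2}),\qquad(\theta,\omega,z)=(\bar\theta,\bar\omega,\bar z)+O(\Omega^{-2}).\tag{1}$$

Here $\psi$ is the flux, $\theta$ and $\omega$ are the position and speed, $z$ is the controller state, and $F$ is the zero-mean primitive of $f$. Bars denote a solution without injection. The position is then recovered under a saliency condition.

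This analysis has been extended to general systems and, under exponential stability, to all times [4]. It also covers the excitation due to pulse-width modulation [5], and has led to improved position estimators [6]. The remainder in these works is still $O(\Omega^{-2})$. Third-order averaging [7] describes the next term and extracts further measurements from it. On the design side, the injection can be chosen to minimize the torque ripple [8], and low-frequency injection replaces saliency by the mechanical response of the rotor [9], [10]. To our knowledge, no closed-loop theorem makes the second remainder in (1) vanish, or makes it of arbitrarily high order.

The contribution of this paper is such a theorem. We move the flux along the estimated constant-torque curve, and refit the estimate once per period. Without noise, and after the first period, the second remainder in (1) becomes:

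| Unknown load | Saliency condition | Remainder |
|---|---|---|
| constant, or polynomial of bounded degree | not needed | $0$ |
| $m\ge2$ bounded derivatives | not needed | $O(\Omega^{-m-1})$, attained |
| $m\ge0$ bounded derivatives | assumed | $O(\Omega^{-m-3})$ |

The first line holds as long as the solution without injection stays in the operating set, with no stability assumption. The other two hold on bounded intervals, or for all times under exponential stability. The main difficulty is circular: the injection is harmless only if the position is known, yet a harmless injection must still reveal the position.

The improvement has a price. Unlike (1), it uses the full motor model, including resistance and inertia. It needs a coarse initial angle and a nonzero torque gradient, and it restricts the direction and shape of the injected signal. The first period also shifts the initial state of the comparison solution by $O(\Omega^{-3})$.

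Several ingredients are classical. The ripple is subtracted from the controller input as in [4]. The flux is parametrized by an integration constant as in [11], and the estimator is of moving-horizon type [12]. Its analysis uses a modulating function [13].

Section II describes the model and its constant-torque curves. Section III states and proves the main theorem. Section IV treats feedback of the estimates, the initial angle, and sharpness.

## II. The saturated PMSM and its constant-torque curves

### A. Notations

$M_\mu$ is the plane rotation of angle $\mu$, and $\mathcal K:=M_{\pi/2}$. The space of polynomials of degree at most $k$ is $\mathcal P_k$. The $W^{m,\infty}$ norm $\|\ell\|_m$ is the largest essential supremum of $|\ell|,\dots,|\ell^{(m)}|$. We set

$$\varepsilon:=1/\Omega,\qquad h:=2\pi\varepsilon,\qquad t_n:=nh,\qquad W_n:=[t_n,t_{n+1}].$$

### B. Energy-based model

We use the model of [3] in the stator frame:

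$$\dot\psi=u-Ri+d_u,\qquad\dot\theta=\omega,\qquad\dot\omega=\kappa\,i^T\mathcal K\psi-\ell(t),\tag{2}$$

$$i=\mathcal I(\psi,\theta):=M_\theta\nabla\mathcal H(M_\theta^T\psi-\phi_m),\qquad y=i+d_i.\tag{3}$$

The voltage is $u$, the current is $i$, its measurement is $y$, and $\phi_m=(\lambda,0)^T$ is the magnet flux. With $n_p$ pole pairs, inertia $J$ and load torque $\tau_L$, we have $\kappa=3n_p^2/(2J)$ and $\ell=n_p\tau_L/J$. The load is unknown. We have added unknown continuous errors $d_u,d_i$, whose size relative to the injection is measured by

$$\nu:=\sup_t\big(|d_u|+\Omega|d_i|\big).$$

The energy $\mathcal H$ is smooth, with positive definite Hessian, on a convex open set. Hence $\mathcal I(\cdot,\theta)$ has a smooth inverse $\Psi(\cdot,\theta)$. The inductance matrix $L:=\partial_i\Psi$ is symmetric, and $\mathcal S:=L^{-1}$ is the saliency matrix of [3]. We use $(i,\theta)$ or $(\psi,\theta)$ as coordinates, as convenient; $\partial_\theta$ is always taken at fixed current.

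### C. Constant-torque curves

Write $T(\psi,\theta):=\mathcal I(\psi,\theta)^T\mathcal K\psi$ for the normalized torque. Differentiating $\Psi$ gives

$$a:=\partial_\theta\Psi=\mathcal K\psi-L\mathcal Ki.\tag{4}$$

Up to a quarter turn, this is the auxiliary flux used in observer design [14]. Since $L$ is symmetric, $a$ is also the gradient of the torque $i^T\mathcal K\Psi(i,\theta)$ with respect to $i$.

We work where $a\ne0$, which is a mild restriction. For an unsaturated motor,

$$M_\theta^Ta=\big((L_d-L_q)i_q,\ \lambda+(L_d-L_q)i_d\big)^T$$

vanishes for at most one value of $(i_d,i_q)$.

Choose an amplitude $\tilde u>0$ and define

$$v:=\tilde u\,\frac{L\mathcal K^Ta}{|L\mathcal K^Ta|}.\tag{5}$$

Let $\Phi_s(\psi,\theta)$ be the local flow of $v$ in the flux plane, with $\theta$ frozen. As $\partial_\psi T\,v=a^T\mathcal Sv=0$, this flow preserves the torque:

$$T\big(\Phi_s(\psi,\theta),\theta\big)=T(\psi,\theta).\tag{6}$$

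We shall also use

$$(\mathcal Sv)^T\mathcal Ka=-\frac{\tilde u\,|a|^2}{|L\mathcal K^Ta|}\ne0,\qquad\partial_ia\,\mathcal Sv=-L\,(\partial_\theta\mathcal S)\,v.\tag{7}$$

The first identity follows from (5). The second follows from $\partial_ia=\partial_\theta L$ and $L\mathcal S=\mathrm{Id}$.

## III. Position estimation by torque-neutral voltage injection

### A. Signal injection and main result

As in [3], we start from an arbitrary dynamic control law

$$u=U(y,z,t),\qquad\dot z=A(y,z,t).\tag{8}$$

The state $z$ stands for the variables $(\theta_c,\eta)$ of [3]. The maps $U,A$ are smooth. They and their derivatives are bounded uniformly in $t$ on compact sets of $(y,z)$. The *nominal loop* is (2), (3), (8) with $d_u=d_i=0$. We write it as

$$\dot{\bar x}=X(\bar x,t),\qquad\bar x=(\bar\psi,\bar\theta,\bar\omega,\bar z).\tag{9}$$

**Waveform.** Let $f$ be piecewise continuous, $2\pi$-periodic and of zero mean. We require its zero-mean primitive $F$ to have two pauses: for some $0<\sigma_1<\sigma_2<\sigma_3<2\pi$,

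$$F=0\ \text{ on }[0,\sigma_1]\cup[\sigma_2,\sigma_3],\qquad\int_{\sigma_1}^{\sigma_2}F\ne0.\tag{10}$$

For example, $f$ may take the values $0,1,-1,0,-1,1$ on six equal intervals. Smooth choices also exist.

**Injection.** Given a position estimate $\hat\theta$ and an additional controller state $\chi\in\mathbb R^2$, define the predicted ripples

$$\tilde\psi:=\Phi_s(\chi,\hat\theta)-\chi,\qquad\tilde\imath:=\mathcal I(\chi+\tilde\psi,\hat\theta)-\mathcal I(\chi,\hat\theta),\qquad s:=\varepsilon F(\Omega t).\tag{11}$$

We replace (8) by

$$\begin{aligned}u&=U(y-\tilde\imath,z,t)+R\tilde\imath+\dot{\tilde\psi},\\ \dot z&=A(y-\tilde\imath,z,t),\\ \dot\chi&=U(y-\tilde\imath,z,t)-R(y-\tilde\imath).\end{aligned}\tag{12}$$

Set $\hat\psi:=\chi+\tilde\psi$ and $\hat\omega:=\dot{\hat\theta}$. Then $\dot{\hat\psi}=u-Ry$, and

$$\dot{\tilde\psi}=v(\hat\psi,\hat\theta)f(\Omega t)+(\partial_1\Phi_s-\mathrm{Id})\dot\chi+\partial_2\Phi_s\,\hat\omega.$$

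The added voltage is thus $vf(\Omega t)+O(\varepsilon)$, of the same size as in [3].

**Estimator.** Fix an integer $k\ge2$ and a small $\delta>0$. On $W_0$, take $\hat\theta$ equal to a constant guess $\hat\theta_0$, and $\chi(0):=\Psi(y(0),\hat\theta_0)$.

At time $t_n$, $n\ge1$, consider the candidates

$$\psi^c(t):=c+\int_{t_n}^t(u-Ry),\qquad\theta^{c,P}(t):=P(t)+\kappa\int_{t_n}^t(t-\tau)\,y(\tau)^T\mathcal K\psi^c(\tau)\,d\tau,\tag{13}$$

with $c\in\mathbb R^2$ and $P\in\mathcal P_{k+1}$. Choose any solution $(\hat c,\hat P)$ of

$$\min_{c,P}\ \max_{W_{n-1}}\big|\psi^c-\Psi(y,\theta^{c,P})\big|\quad\text{subject to}\quad\max_{W_{n-1}}|\theta^{c,P}-\hat\theta|\le2\delta.\tag{14}$$

Reset $\chi(t_n):=\hat c$ and use $\hat\theta:=\theta^{\hat c,\hat P}$ on $W_n$. Then $\hat\psi=\psi^{\hat c}$ on $W_n$. The scheme is causal, and it differentiates no measurement.

We compare with (9) the state

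$$x:=(\psi_s,\theta,\omega,z),\qquad\psi_s:=\psi-\tilde\psi.$$

Since $F(0)=0$, the ripples vanish at each $t_n$. Hence $x$ is continuous, and equals $(\psi,\theta,\omega,z)$ at these times.

Let $\mathcal C$ be a compact set of states in the domain of the model, on which $a\ne0$. An angle may be counted modulo $2\pi$ when the equations are periodic in it. In general we set $p:=2$. We may instead take $p:=0$ under the *saliency condition*

$$(\partial_\theta\mathcal S)\,v\ne0\quad\text{on }\mathcal C.\tag{15}$$

**Theorem 1.** *Fix the motor, the law (8), $\mathcal C$, $f$, $\tilde u$, $k$, an integer $m$ with $p\le m\le k$, and $B>0$. There are $\delta,\delta_0,\Omega_0,C>0$ with the following property. Let $0<t_*\le\infty$, let $\|\ell\|_m\le B$ on $[0,t_*+1)$, and assume*

$$\Omega\ge\Omega_0,\qquad x(0)\in\mathcal C,\qquad|\hat\theta_0-\theta(0)|\le\delta_0,\qquad\nu\le\delta_0\Omega^{-p}.\tag{16}$$

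*Let $\bar x$ be the solution of (9) with $\bar x(h)=x(h)$.*

*(i) On $[0,h]$ we have $|x-\bar x|\le C(\Omega^{-2}+\nu/\Omega)$. Moreover $|x(0)-\bar x(0)|\le C(\Omega^{-3}+\nu/\Omega)$.*

*(ii) Suppose $\nu=0$, $\ell\in\mathcal P_{k-1}$, and $\bar x$ stays in $\mathcal C$ on $[h,t_*)$. Then on this interval*

$$(\theta,\omega,z)=(\bar\theta,\bar\omega,\bar z),\qquad\psi=\Phi_{F(\Omega t)/\Omega}(\bar\psi,\bar\theta),\qquad(\hat\psi,\hat\theta,\hat\omega)=(\psi,\theta,\omega).\tag{17}$$

*(iii) Suppose that on $[h,t_*)$ the solution $\bar x$ stays at distance at least $\rho\in(0,1]$ from the complement of $\mathcal C$. If $t_*=\infty$, suppose also that it is exponentially stable: every solution $x'$ of (9) within $\rho$ of $\bar x$ at a time $t'\ge h$ satisfies*

$$|x'(t)-\bar x(t)|\le\rho^{-1}e^{-\rho(t-t')}|x'(t')-\bar x(t')|,\qquad t\ge t'.$$

*Then on $[h,t_*)$*

$$|x-\bar x|\le C\big(\Omega^{p-m-3}+\nu\big),\tag{18}$$

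$$|\hat\psi-\psi|+|\hat\theta-\theta|+|\hat\omega-\omega|\le C\,\Omega^p\big(\Omega^{-m-1}+\nu\big).\tag{19}$$

*In (iii), the constants $\delta_0,\Omega_0,C$ may also depend on $\rho$, and on $t_*$ when it is finite.*

In the situation of (ii), after the first period the injection therefore:

- has no effect on the torque, the speed, the position or the controller state;
- still creates the current ripple $\Omega^{-1}\mathcal Sv\,F(\Omega t)+O(\Omega^{-2})$;
- gives the position exactly, even when $\mathcal S$ does not depend on $\theta$.

The proof has two parts. Section III-B bounds the disturbance in terms of the estimation error. Section III-C shows that one period of data gives an accurate estimate, even when the injection during that period used a coarse one.

The following conventions apply to both. Define

$$e:=(\hat\psi-\psi,\ \hat\theta-\theta),\qquad E_n:=\sup_{W_n}\big(|e|+|\dot e|\big),\qquad\Delta:=\dot x-X(x,t),$$

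with one-sided values at the ends of each period. Let $x_n$ be the nominal solution with $x_n(t_n)=x(t_n)$. We assume that $\varepsilon,\nu\le\delta$ and that $\delta$ is small. Constants $C$ and $O(\cdot)$ are independent of $n,\varepsilon,\nu$ and $\delta$.

Fix a compact neighbourhood $\mathcal N$ of $\mathcal C$ on which $a\ne0$, and on which (15) holds if $p=0$. On each period, the closed loop is a differential equation that is smooth in the state and measurable in time. Suppose that

$$\operatorname{dist}(x,\mathcal C)<\delta,\qquad|e|<2\delta,\qquad|\hat\omega|<1+\max_{\mathcal N}|\omega|.$$

Then all functions are evaluated in $\mathcal N$, and $\dot x$, $\dot\psi$ and $di/dt$ are $O(1)$. The pointwise bounds below hold on any initial part of a period on which these three inequalities hold. In the induction of Section III-D, they keep the inequalities strict for large $\Omega$. The solution therefore extends over the whole period, and we do not repeat this argument.

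### B. Effect of the injection over one period

**Lemma 1.** *Suppose $x(t_n)\in\mathcal C$ and $|e|\le\delta$ on $W_n$. Then on $W_n$*

$$|\Delta|\le C\big(\varepsilon|F(\Omega t)|\,|e|+\nu\big),\qquad|x-x_n|\le C(\varepsilon^2E_n+\varepsilon\nu).\tag{20}$$

*At the end of the period,*

$$|x(t_{n+1})-x_n(t_{n+1})|\le C(\varepsilon^3E_n+\varepsilon\nu).\tag{21}$$

*Proof.* Equations (2) and (12) give

$$\begin{aligned}\dot\psi_s&=U(i-\tilde\imath+d_i,z,t)-R(i-\tilde\imath)+d_u,\\ \dot\omega&=\kappa T(\psi_s+\tilde\psi,\theta)-\ell,\\ \dot z&=A(i-\tilde\imath+d_i,z,t).\end{aligned}$$

We have $(\chi,\hat\theta)=(\psi_s,\theta)+e$. So, up to $O(\nu)$, $\Delta$ is a smooth function of $(x,e,s,t)$, from which the load has cancelled. This function vanishes whenever

$$i-\tilde\imath=\mathcal I(\psi_s,\theta)\quad\text{and}\quad T(\psi_s+\tilde\psi,\theta)=T(\psi_s,\theta).$$

Both equalities hold for $s=0$. They also hold for $e=0$, by (11) and (6). Taylor's formula in $s$ and then in $e$ gives

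$$\Delta=s\,\mathcal B(x,e,s,t)\,e+O(\nu),$$

where $\mathcal B$ is bounded with bounded derivatives. This proves the first bound in (20), and Gronwall's lemma gives the second.

Over $W_n$, the variables $x,s,t$ vary by $O(\varepsilon)$ and $e$ varies by $O(\varepsilon E_n)$. Hence $\mathcal Be$ varies by $O(\varepsilon E_n)$. Since $s$ has zero mean,

$$\int_{W_n}\Delta=O(\varepsilon^3E_n+\varepsilon\nu).$$

By (20), the integral of $X(x,t)-X(x_n,t)$ over $W_n$ obeys the same bound. Adding the two proves (21). ∎

### C. Position estimation

For $n\ge1$ set

$$\Lambda_n:=\min_{q\in\mathcal P_{k-1}}\|\ell-q\|_{L^\infty(W_{n-1}\cup W_n)}.$$

Taylor's formula gives $\Lambda_n\le C\varepsilon^m$; for $m=0$, take $q=0$.

**Lemma 2.** *Suppose $x(t_{n-1})\in\mathcal C$ and, on $W_{n-1}$,*

$$|e|\le\delta,\qquad|\Delta|\le C\delta\big(\varepsilon|F(\Omega t)|+\varepsilon^p\big).\tag{22}$$

*If $\delta$ is small enough, then (14) has a solution, and every solution satisfies*

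$$E_n\le C\varepsilon^{-p}(\varepsilon\Lambda_n+\nu).\tag{23}$$

The right-hand side of (23) does not involve the previous estimation error.

*Proof.* Put $r:=\varepsilon\Lambda_n+\nu$, so that $r=O(\delta)$. A subscript $n$ on $a$, $v$, $\mathcal S$ or their derivatives denotes the value at $(i(t_n),\theta(t_n))$.

*Step 1: the optimal residual is small.* Let $q$ attain $\Lambda_n$, and set

$$P^*(t):=\theta(t_n)+\omega(t_n)(t-t_n)-\int_{t_n}^t(t-\tau)q(\tau)\,d\tau.$$

For a candidate $(c,P)$, write

$$b:=c-\psi(t_n),\qquad\xi:=\theta^{c,P}-\theta,\qquad\Pi:=P-P^*\in\mathcal P_{k+1}.$$

Subtract (2) from (13). On $W_{n-1}\cup W_n$ we obtain $\psi^c-\psi=b+O(\varepsilon\nu)$ and, for bounded $b$,

$$\xi=\Pi+Q,\qquad Q(t_n)=\dot Q(t_n)=0,\qquad\ddot Q=\kappa\,i^T\mathcal Kb+O(r/\varepsilon).\tag{24}$$

The candidate with $b=0$ and $\Pi=0$ has $\xi=O(\varepsilon r)$. It is therefore admissible, and its cost is $O(\varepsilon r)$. The admissible candidates of no greater cost form a closed set. This set is bounded, because the cost bounds $c$ and the constraint then bounds $P$. So a minimizer exists.

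From now on $(c,P)$ is a minimizer. Define

$$\Gamma(t,\mu):=\Psi(i(t),\theta(t)+\mu)-\Psi(i(t),\theta(t)).$$

The constraint and the bound on the cost give, on $W_{n-1}$,

$$|\xi|\le3\delta,\qquad b=\Gamma(t,\xi(t))+O(\varepsilon r).\tag{25}$$

*Step 2: reduction to one scalar.* Let $\beta:=\xi(t_n)$. For $|\mu|\le3\delta$ we have $\partial_\mu\Gamma=a_n+O(\delta)$. Hence (25) at $t_n$ gives

$$b=\beta a_n+O(\delta|\beta|+\varepsilon r).\tag{26}$$

In particular $b=O(\delta)$, and (24) yields

$$|Q|+\varepsilon|\dot Q|\le C(\varepsilon^2|\beta|+\varepsilon r).\tag{27}$$

Next, $\Gamma(t,\beta)=\int_0^\beta a(i(t),\theta(t)+\mu)\,d\mu$, and $i,\theta$ vary by $O(\varepsilon)$ on $W_{n-1}$. Subtracting (25) at $t$ and at $t_n$, we get

$$\big(a_n+O(\delta)\big)(\xi-\beta)+\beta\Big[(\partial_ia)_n\big(i-i(t_n)\big)+(\partial_\theta a)_n\big(\theta-\theta(t_n)\big)\Big]=O(\delta\varepsilon|\beta|+\varepsilon r).\tag{28}$$

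As $|a_n|$ is bounded below, $|\xi-\beta|\le C\varepsilon(|\beta|+r)$ on $W_{n-1}$. By (27), the polynomial $\Pi-\beta$ obeys the same bound there. Rescale time by $\varepsilon$ and use the equivalence of norms on $\mathcal P_{k+1}$. This gives

$$|\Pi-\beta|+\varepsilon|\dot\Pi|\le C\varepsilon(|\beta|+r)\quad\text{on }W_n.$$

The derivative of $\hat\psi-\psi$ is $-Rd_i-d_u=O(\nu)$. With (26) and (27), we conclude that

$$E_n\le C(|\beta|+r).\tag{29}$$

It remains to prove $|\beta|\le C\varepsilon^{-p}r$.

For this we need the shape of the signals on $W_{n-1}$. The $\psi_s$ and $\theta$ components of $X(x(t),t)$ vary by $O(\varepsilon)$, and $\Delta=O(\delta)$. So $\psi_s$ and $\theta$ are affine in $t$ up to $O(\delta\varepsilon)$. Also $\tilde\psi=\varepsilon F(\Omega t)(v_n+O(\delta))$. Expanding $\mathcal I$ to first order gives

$$\theta=\text{affine}+O(\delta\varepsilon),\qquad i=\text{affine}+\varepsilon F(\Omega t)\,\mathcal S_nv_n+O(\delta\varepsilon).\tag{30}$$

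*Step 3: the salient case, $p=0$.* Insert (24), (27) and (30) into (28). It follows that the function

$$\varepsilon\beta F(\Omega t)\,(\partial_ia)_n\mathcal S_nv_n$$

differs on $W_{n-1}$ from a vector polynomial of degree at most $k+1$ by $O(\delta\varepsilon|\beta|+\varepsilon r)$.

By (7) and (15), the norm of $(\partial_ia)_n\mathcal S_nv_n$ is bounded below. By (10), $F$ is not a polynomial on $[0,2\pi]$, so its uniform distance to $\mathcal P_{k+1}$ is positive. Therefore $|\beta|\le C(\delta|\beta|+r)$. For small $\delta$ this gives $|\beta|\le Cr$.

*Step 4: the general case, $p=2$.* The idea is that a wrong flux predicts a torque pulse between the two pauses of $F$. The resulting change of speed is incompatible with the data collected during the pauses.

Choose a smooth function $\zeta$, compactly supported in $(0,\sigma_3)$ and constant near $[\sigma_1,\sigma_2]$, such that

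$$\int\zeta F=1,\qquad\int\zeta(\sigma)\,\sigma^j\,d\sigma=0\quad(0\le j\le k-1).\tag{31}$$

To construct it, start from a cutoff equal to $1/\int_{\sigma_1}^{\sigma_2}F$ near $[\sigma_1,\sigma_2]$. Then correct its moments by adding a polynomial times a nonnegative bump supported in $(0,\sigma_1)$. Note that $F=0$ on the support of $\zeta'$. Write

$$\langle g\rangle:=\int_0^{2\pi}\zeta(\sigma)\,g(t_{n-1}+\varepsilon\sigma)\,d\sigma.$$

This functional annihilates $\mathcal P_{k-1}$, and in particular affine functions. We compute $\langle\ddot\xi\rangle$ in two ways.

The first uses the mechanical equation. Since $\ddot\Pi\in\mathcal P_{k-1}$, equations (24), (30) and (26) give

$$\langle\ddot\xi\rangle=\kappa\langle i\rangle^T\mathcal Kb+O(r/\varepsilon)=\kappa\varepsilon\beta\,(\mathcal S_nv_n)^T\mathcal Ka_n+O(\delta\varepsilon|\beta|+r/\varepsilon).\tag{32}$$

The second uses the magnetic relation (25). For $(\psi,\theta)$ in a fixed small neighbourhood of its value at $t_n$, let $N(\psi,\theta)$ be the small solution of

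$$a_n^T\big[\Psi(\mathcal I(\psi,\theta),\theta+N)-\psi\big]=a_n^Tb.$$

For small $N$, the derivative of the left-hand side in $N$ is at least $|a_n|^2/2$. The implicit function theorem therefore applies with uniform bounds. The solution is smooth in $(\psi,\theta,b)$ and vanishes identically for $b=0$. Hence $N$ and its derivatives in $(\psi,\theta)$ up to order four are $O(|b|)$. By (25), $\xi=N(\psi,\theta)+O(\varepsilon r)$ on $W_{n-1}$.

On the support of $\zeta'$ we have $\psi=\psi_s$. Writing $N(x):=N(\psi_s,\theta)$ and integrating by parts,

$$\langle\ddot\xi\rangle=\frac1{\varepsilon^2}\int\zeta''\xi\,d\sigma=-\frac1\varepsilon\int\zeta'\,\frac{d}{dt}N(x)\,d\sigma+O(r/\varepsilon).$$

By (22) and Gronwall's lemma, $x-x_{n-1}=O(\delta\varepsilon^2)$ on $W_{n-1}$. On the support of $\zeta'$, (22) also gives $\Delta=O(\delta\varepsilon^2)$, so $\dot x-\dot x_{n-1}=O(\delta\varepsilon^2)$ there. We may thus replace $x$ by $x_{n-1}$ in the last integral, and integrate by parts again:

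$$\langle\ddot\xi\rangle=\Big\langle\frac{d^2}{dt^2}N(x_{n-1})\Big\rangle+O(\delta\varepsilon|b|+r/\varepsilon).$$

Since $\|\ell\|_2\le B$, the nominal solution $x_{n-1}$ has three bounded derivatives. Its flux and position have four, because their equations do not contain $\ell$. Therefore $\frac{d^2}{dt^2}N(x_{n-1})$ is affine on $W_{n-1}$ up to $O(\varepsilon^2|b|)$. Using (31), (26) and $\varepsilon\le\delta$, we obtain

$$\langle\ddot\xi\rangle=O(\delta\varepsilon|\beta|+r/\varepsilon).\tag{33}$$

By (7), $|(\mathcal S_nv_n)^T\mathcal Ka_n|$ is bounded below. Comparing (32) with (33) gives $|\beta|\le C(\delta|\beta|+r/\varepsilon^2)$. For small $\delta$ this gives $|\beta|\le Cr/\varepsilon^2$.

In both cases, (23) follows from (29). ∎

### D. Proof of Theorem 1

Fix $\delta$ as in Lemma 2. Then take $\delta_0\le\delta$ small and $\Omega_0$ large.

On $W_0$ we have $e(0)=O(\delta_0)$ and $\dot e=O(1)$. So $|e|\le C(\delta_0+\varepsilon)\le\delta$ and $E_0\le C$.

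Suppose $x(t_{n-1})\in\mathcal C$ and $|e|\le\delta$ on $W_{n-1}$. Then (20) and (16) imply (22). Since $m\ge p$, Lemma 2 gives

$$E_n\le C\varepsilon^{-p}(\varepsilon^{m+1}+\nu)\le C(\varepsilon+\delta_0)\le\delta.\tag{34}$$

By induction, both lemmas apply as long as the points $x(t_n)$ stay in $\mathcal C$.

*Proof of (i).* By (21), $|\bar x(h)-x_0(h)|\le C(\varepsilon^3+\varepsilon\nu)$. Both $\bar x$ and $x_0$ solve (9), so the same bound holds on all of $W_0$. Now use $x_0(0)=x(0)$ and (20).

*Proof of (ii).* Here $\Lambda_n=\nu=0$, so (23) gives $E_n=0$ for $n\ge1$. By (20), $x=x_n$ on $W_n$. Starting from $x(t_1)=\bar x(t_1)$, induction shows that $x=\bar x$, and in particular that $x(t_n)\in\mathcal C$ for $t_n<t_*$. Together with (11), this is (17).

*Proof of (iii).* Put $\eta:=\varepsilon^{m+3-p}+\nu$. For $n\ge1$, Lemma 1 and (34) give $|x-x_n|\le C\eta$ on $W_n$, and $|x-x_n|\le Ch\eta$ at $t_{n+1}$.

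Let $D_n:=|x(t_n)-\bar x(t_n)|$. Then $D_1=0$ and, as long as $D_n\le\rho/2$,

$$D_{n+1}\le e^{Ch}D_n+Ch\eta.$$

For finite $t_*$ this gives $D_n\le C\eta$, which stays below $\rho/2$ for small $\delta_0$ and large $\Omega_0$. This proves (18), and (34) gives (19).

For $t_*=\infty$ we use the continuation argument of [4, Appendix]. Choose a multiple $\tau$ of $h$, bounded independently of $\Omega$, with $\rho^{-1}e^{-\rho\tau}\le1/2$. If $D_n\le\rho^2/2$, then $x_n$ stays within $\rho/2$ of $\bar x$. The finite-time argument, applied with $x_n$ in place of $\bar x$, gives $|x-x_n|\le C\eta$ on $[t_n,t_n+\tau]$. Hence

$$D_{n+\tau/h}\le\tfrac12D_n+C\eta.$$

For small $\eta$, iteration from $n=1$ keeps these values below $2C\eta\le\rho^2/2$. At intermediate times, $|x-\bar x|\le\rho^{-1}D_n+C\eta$. So (18) and (19) hold for all $t\ge h$. ∎

Both lemmas are local in time, so they also cover load steps. Under (15) and without noise, an isolated step makes $\Lambda_n$ nonzero for at most two values of $n$, and then $E_n=O(\Omega^{-1})$. By (21), the state is shifted by $O(\Omega^{-4})$ relative to the nominal response. It then follows a nominal solution exactly again.

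## IV. Use and limits of the method

### A. Feedback of the estimates

Now let $U$ and $A$ also depend smoothly on $(\theta,\omega)$, with the same uniform bounds. The nominal loop (9) is then a drive equipped with a mechanical sensor. In (12), we evaluate these arguments at $(\hat\theta,\hat\omega)$.

**Theorem 2.** *In this setting, part (ii) of Theorem 1 holds unchanged. Under the hypotheses of part (iii), if moreover $m\ge2p$ and $\nu\le\delta_0\Omega^{-2p}$, then (19) holds and*

$$|x-\bar x|\le C\,\Omega^p\big(\Omega^{-m-1}+\nu\big)\quad\text{on }[h,t_*).$$

In particular, under the hypotheses of (ii), the sensorless drive reproduces the motion of the drive with a sensor exactly after one period.

*Proof.* On $W_0$ the pair $(\hat\theta,\hat\omega)=(\hat\theta_0,0)$ is constant. The law is then of the form (8), so (23) holds for $n=1$.

On later periods, the use of the estimates adds a term $O(E_n)$ to $\Delta$. The proof of Lemma 2 uses only (22) and the smoothness of $X$ apart from the additive load. It therefore applies to the next period whenever $E_n\le\delta\varepsilon^p$.

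In case (ii) this holds because $E_n=0$, and then $\Delta=0$. In the other case, (23) gives $E_n\le C(\varepsilon+\delta_0)\varepsilon^p\le\delta\varepsilon^p$. So the induction goes through, and $|x-x_n|\le Ch(E_n+\nu)$ on $W_n$. We conclude as in Section III-D, with $\eta:=\varepsilon^{-p}(\varepsilon^{m+1}+\nu)$. ∎

### B. The initial angle

The guess $\hat\theta_0$ can be obtained in one additional period whenever the saliency relation of [3] is unambiguous. Precisely, suppose that for some constant vector $w$, the map $\mu\mapsto\mathcal S(i(0),\mu)w$ is defined on the whole circle and takes the value $\mathcal S(i(0),\theta(0))w$ only at $\theta(0)$.

Apply $u=U(y,z,t)+wf(\Omega t)$ during one period. The expansion that led to (30), together with (31), gives

$$\Omega\langle y\rangle=\mathcal S(i(0),\theta(0))w+O(\varepsilon+\nu).$$

By compactness of the circle, every minimizer of $\mu\mapsto|\Omega\langle y\rangle-\mathcal S(y(0),\mu)w|$ tends to $\theta(0)$ as $\varepsilon,\nu\to0$. The rotor moves by $O(\varepsilon)$ in the meantime. So the minimizer meets the tolerance $\delta_0$ for small $\varepsilon$ and $\nu$.

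### C. Sharpness

We first check that a finer analysis of the usual injection could not give Theorem 1. Insert (1), with $w$ Lipschitz in time, into the speed equation. For $t',t''$ in the same period,

$$\big[\omega-\bar\omega\big]_{t'}^{t''}=\frac{\kappa}{\Omega^2}\,a^T\mathcal Sw\int_{\Omega t'}^{\Omega t''}F+O(\Omega^{-3}).$$

The order $\Omega^{-2}$ in (1) is thus attained unless $w$ is parallel to $v$.

Next, the exponent in (18) for $p=2$ is optimal. The lower bound covers every causal law that leaves the unloaded motor at rest while producing a fixed smooth periodic ripple of order $\Omega^{-1}$.

**Proposition 1.** *Let $\mathcal H(\phi)=|\phi|^2/(2L_0)$, $\lambda>0$, $\nu=0$ and $m\ge2$, and take $u=0$ as nominal law. Let $G$ be a smooth, nonzero, $2\pi$-periodic function with $G(0)=0$. For each $\Omega$, consider any causal law from $y$ to $u$ with unique closed-loop solutions. Suppose that, without load and from $\theta=\omega=0$ and $i=0$, it keeps the rotor at rest and produces*

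$$i(t)=\big(\Omega^{-1}G(\Omega t),\,0\big)^T.$$

*Then there is $c_0>0$ such that, for large $\Omega$, some initial angle of size $O(\Omega^{1-m})$ and some load with $\|\ell\|_m\le1$ give*

$$\max_{[h,2h]}|\omega-\bar\omega|\ge c_0\,\Omega^{-m-1}.$$

*Here $\bar\omega$ is the nominal speed starting from the same motor state at time $h$.*

The scheme of Section III, with smooth $F$ and $\hat\theta_0=0$, is such a law, with $G=\tilde uF/L_0$.

*Proof.* For this motor $\psi=L_0i+M_\theta\phi_m$. At rest, $u=Ri+L_0\,di/dt$ whatever the angle. Choose a small $\beta$ and a load by

$$\sin\beta=c_1\varepsilon^{m-1},\qquad\ell(t):=-\kappa\lambda c_1\varepsilon^mG(\Omega t).$$

For a small fixed $c_1>0$ we have $\|\ell\|_m\le1$. At the angle $\beta$, the given current produces exactly $\kappa T=\ell$. So the same voltage and current, with $\theta\equiv\beta$ and $\omega\equiv0$, solve the loaded closed loop. By uniqueness, this is its solution from the initial angle $\beta$.

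The nominal solution has $\bar\imath(h)=0$ and $\bar\omega(h)=0$. Let $V:=\max_{[h,2h]}|\bar\omega|$. The stator equation gives $|\bar\imath|\le\lambda hV/L_0$ on $[h,2h]$. The speed equation then gives

$$\Big|\int_h^t\ell\,\Big|\le\Big(1+\frac{\kappa\lambda^2h^2}{L_0}\Big)V,\qquad h\le t\le2h.$$

The maximum of the left-hand side is $\kappa\lambda c_1\varepsilon^{m+1}\max_{0\le\sigma\le2\pi}\big|\int_0^\sigma G\big|$. The last factor is positive because $G\ne0$. ∎

We make no optimality claim for the exponent $m+3$ of the salient case.

## V. Conclusion

The $O(\Omega^{-2})$ disturbance caused by signal injection can be removed. Given the motor model, a nonzero torque gradient and a coarse initial angle, a sufficiently fast injection along the constant-torque curves reveals the position of a saturated PMSM, with or without saliency. Without noise, its mechanical effect after the first period is zero for constant loads and of arbitrarily high order for smooth loads.

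These results are theoretical and have not been tested on a drive. The theorem tolerates small current errors of order $\Omega^{-1}$ under the saliency condition, but only of order $\Omega^{-3}$ without it. The salient case is therefore the natural one for experiments.
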